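# A Pathwise Proof of the Variance Phase Transition for the Gaussian Mixture NPMLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

By how much must the components of a Gaussian mixture be widened before maximum likelihood fits a Gaussian sample with one atom? It was shown in [VM26] that, for a variance gap $n^{-r}$, the probability of a one-atom fit tends to a curve $p(r)$ that falls from one at $r=0$ to zero at $r=1/4$. We give a short proof of this theorem. The samples of all sizes are built from two Poisson processes, and the law of the iterated logarithm gives one inequality for their counting functions. The rest of the finite-sample analysis is deterministic integration by parts. In this coupling the critical exponent converges almost surely to $(1-\Theta)^2$, where $\Theta$ is the last zero of the two Poisson edge fields. The same estimates give a short proof of the limit law for the whole atom count.

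## 1 Introduction

When does the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture recognize a single Gaussian? The draft [VM26] answers this question when the fitted components are slightly too wide. The purpose of this paper is to simplify its proof.

Take independent standard normal variables $Z_1,\dots,Z_n$, with density $\phi$ and upper tail $\bar\Phi$. The data are
$$X_i=\sqrt{1-\varepsilon_n}\,Z_i,\qquad \varepsilon_n=n^{-r_n}\in(0,1).$$
The NPMLE $\widehat G_n$ is the probability measure $G$ on $\mathbb R$ that maximizes
$$\ell_n(G)=\sum_{i=1}^n\log q_G(X_i),\qquad q_G(x)=\int\phi(x-y)\,G(dy).$$
Write $\varepsilon_{*,n}$ for the infimum of those $\varepsilon\in[0,1)$ for which the data $\sqrt{1-\varepsilon}\,Z_i$ have a one-atom NPMLE, and put $R_{*,n}=-\log\varepsilon_{*,n}/\log n$.

The limit is expressed through a Poisson process $N$ of intensity $e^{-x}dx$ and its *edge field*
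$$S(\theta)=\lim_{L\to\infty}\int_{(-L,\infty)}e^{\theta x}\{N(dx)-e^{-x}dx\},\qquad \tfrac12<\theta<1. \tag{1.1}$$
Lemma 2.2 shows that, almost surely, this limit exists for all such $\theta$ and is analytic. With independent copies $S^+$ and $S^-$, define
$$p(r)=\mathbb P\{S^+\le0\text{ and }S^-\le 0\text{ on }[1-\sqrt r,1)\},\qquad 0<r<\tfrac14.$$
Set $p(0)=1$, and $p(r)=0$ for $r\in[1/4,\infty]$. The main theorem of [VM26] is the following.

**Theorem 1.1** ([VM26, Theorem 1.1]). *If $r_n\to r\in[0,\infty]$, then*
$$\mathbb P\{|\operatorname{supp}\widehat G_n|=1\}\to p(r).$$
*This probability tends to zero whenever $\liminf r_n\ge1/4$. Moreover, $p$ is continuous, and $R_{*,n}\Rightarrow R_*$, where $\mathbb P\{R_*\ge r\}=p(r)$.*

Our proof rests on one inequality. In a suitable coupling, every sample tail whose expected count is $m$ contains $m+O(m^\beta)$ observations, for each $\beta\in(1/2,1)$. The constant is random, but it depends neither on $n$ nor on the tail. Integrating this inequality against an exponential controls the optimality criterion on the whole real line. The resulting threshold is
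$$R_*=(1-\Theta)^2,\qquad \Theta=\sup\{\theta\in(\tfrac12,1):\max(S^+(\theta),S^-(\theta))>0\}. \tag{1.2}$$
The proof of Theorem 1.1 is complete at the end of Section 3.

The method also handles the second theorem of [VM26], which concerns the whole support. Let $h(y)=\log(1+y)-y$. For a finite positive measure $\nu$ with compact support in $(1/2,1)$, set
$$F_\nu(x)=\int e^{\theta x}\nu(d\theta),\qquad J(\nu)=\int S\,d\nu+\int h(F_\nu)\,dN. \tag{1.3}$$
For fixed $b\in(1/2,1)$, Lemma 4.1 provides an almost surely unique maximizer $\nu_b^*$ among such measures on $[b,1)$. Put $\mathsf K_0=1$. For $0<r<1/4$, take independent copies and put
$$\mathsf K_r=1+|\operatorname{supp}\nu^{*,+}_{1-\sqrt r}|+|\operatorname{supp}\nu^{*,-}_{1-\sqrt r}|.$$

**Theorem 1.2** ([VM26, Theorem 1.3]). *If $r_n\to r<1/4$, then $|\operatorname{supp}\widehat G_n|\Rightarrow\mathsf K_r$. Moreover, $\mathbb P\{\mathsf K_r=1\}=p(r)$, and the law of $\mathsf K_r$ is continuous in total variation on $[0,1/4)$.*

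We do not revisit the other results of [VM26], namely the strict monotonicity and endpoint rates of $p$, the growth of $\mathsf K_r$, and the nonmonotonicity example.

### 1.1 Preliminaries

#### 1.1.1 Notation

We suppress the dependence on $n$ in
$$\sigma=\sqrt{1-\varepsilon_n},\qquad \kappa=\frac{\varepsilon_n}{2\sigma^2},\qquad \bar Z=\frac1n\sum_iZ_i,$$
and in the positive number $u$ that solves $n\phi(u)=u$. Thus $e^{u^2/2}=n^{1+o(1)}$, and $e^{u^2/2}\le n$ for large $n$. Constants, including those in $O(\cdot)$, may depend on the realization and on fixed parameters such as $\beta$. They never depend on $n$.

#### 1.1.2 One-atom optimality

We use the following classical facts [Lin83, LR93]. The NPMLE exists and is unique. A probability measure $G$ is the NPMLE exactly when
$$\Psi_G(y):=\frac1n\sum_i\frac{\phi(X_i-y)}{q_G(X_i)}\le1\qquad\text{for all }y\in\mathbb R. \tag{1.4}$$
Here $n(\Psi_G(y)-1)$ is the derivative of $\ell_n$ at $G$ toward $\delta_y$, and $\int\Psi_G\,dG=1$ for every $G$.

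For real $\tau$ and $t$,
$$\frac{\phi(X_i-\sigma\tau-t/\sigma)}{\phi(X_i-\sigma\tau)}=e^{tZ_i-t^2/2}\,e^{-t\tau-\kappa t^2}. \tag{1.5}$$
The best point mass is $\delta_{\sigma\bar Z}$. Hence $\widehat G_n$ has one atom if and only if
$$H_n(t):=\frac1n\sum_ie^{tZ_i-t^2/2}\le e^{t\bar Z+\kappa t^2}\qquad\text{for all }t\in\mathbb R. \tag{1.6}$$
This condition is preserved when $\varepsilon_n$ increases.

### 1.2 Related literature

Both theorems are due to [VM26], as are the reduction (1.6) and the use of the scale $t=\theta u$ in this problem. That paper proves Theorem 1.1 through weak convergence in a function space. It then needs Sobolev estimates, a centering lemma, separate exclusion arguments on five ranges of $\theta$, and a sandwich of probabilities. Lemmas 2.1–2.4 below replace all of these steps. We keep its idea of excluding ties by moving one Poisson point.

For Theorem 1.2, [VM26] localizes the unknown NPMLE by bracketing entropy and shows that its central mass collapses to a point. It then proves tightness of the count by a complex zero-counting argument. We avoid these steps by constructing a candidate and checking (1.4). Two arguments in Section 4 are adapted from [VM26] and reproved in full. They are the dimension count of its Appendix A and the concavity argument at the boundary in its Proposition 5.15. Generic nondegeneracy and certification of candidates were developed for finite samples by Polyanskiy and Sellke [PS25].

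Our probabilistic tools are classical. The construction of order statistics from two exponential sequences, and the representation of stable limits as integrals of centered Poisson counting functions, follow Csörgő, Csörgő, Horváth and Mason [CCHM86a, CCHM86b]. The function $H_n$ is the normalized partition function of the random energy model, whose fluctuations were found by Bovier, Kurkova and Löwe [BKL02]. The field $S$ is the Poisson zeta function of Kabluchko and Klimovsky [KK14]. They prove a functional limit theorem for it, as well as the central limit theorem that we rederive in Lemma 3.1. Combining such a theorem with a zero–one law is a known way to find sign changes of random Dirichlet series; see [Aym19].

For correctly specified variance, Polyanskiy and Wu [PW20] bound the support size by $O_{\mathbb P}(\log n)$ under subgaussian sampling. Han, Shen and Wu [HSW26] obtain $O_{\mathbb P}(1)$ for data from a finite mixture when the fitted means are confined to a fixed cube.

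## 2 The Edge Field

This section proves the counting inequality and draws three deterministic consequences from it. They describe $H_n(t)$ at the edge scale, above it, and below it.

### 2.1 One coupling for all sample sizes

Let $E_k^+,E_k^-$, $k\ge1$, be independent standard exponential variables, and put $T_k^\pm=E_1^\pm+\dots+E_k^\pm$. The points $x_k^\pm=-\log T_k^\pm$ form independent copies $N^\pm$ of $N$.

Given $n$, put $j=\lceil n/2\rceil$ and form the list
$$E_1^+,\dots,E_j^+,\ E^-_{n+1-j},\dots,E_1^-.$$
For $0\le k\le n+1$, let $T_{n,k}^+$ be the sum of its first $k$ entries and $T_{n,k}^-$ the sum of its last $k$ entries. Set
$$y_{n,k}^\pm=nT_{n,k}^\pm/T_{n,n+1}^\pm.$$
By the exponential representation of uniform spacings, $(y_{n,k}^+/n)_{1\le k\le n}$ has the law of an ordered uniform sample. The NPMLE ignores the order of the data, so we may take
$$Z_k=\bar\Phi^{-1}(y_{n,k}^+/n),\qquad 1\le k\le n.$$
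All almost sure statements below refer to this coupling.

The coordinates of the sample, seen from its two edges, are
$$x_{n,k}^+=u(Z_k-u),\qquad x_{n,k}^-=u(-Z_{n+1-k}-u).$$
For either sign, the expected number of these points above $x$ is
$$m_n(x)=n\bar\Phi(u+x/u)=\int_x^\infty e^{-y-y^2/(2u^2)}\,dy.$$
Thus $m_n(x)\le e^{-x}$, $m_n(x)\to e^{-x}$, and $m_n(x_{n,k}^\pm)=y_{n,k}^\pm$. Define the counting errors
$$\Delta_n^\pm(x)=\#\{k:x_{n,k}^\pm>x\}-m_n(x),\qquad \Delta^\pm(x)=\#\{k:x_k^\pm>x\}-e^{-x}.$$
We omit the sign in statements that hold for both.

**Lemma 2.1.** *Almost surely, $x_{n,k}\to x_k$ for each $k$, and for each $\beta\in(1/2,1)$ there is $C<\infty$ such that*
$$e^{x_{n,k}}\le C/k,\qquad |\Delta_n(x)|\le C\,m_n(x)^\beta \tag{2.1}$$
*for all $n$, all $1\le k\le n$ and all $x\in\mathbb R$.*

*Proof.* By the law of the iterated logarithm, almost surely $T_k^\pm=k+O(k^\beta)$ for every $\beta>1/2$. We have $T_{n,k}^+=T_k^+$ for $k\le j$. For $k>j\ge n/2$,
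$$T_{n,k}^+=T_j^++T_{n+1-j}^--T_{n+1-k}^-=k+O(n^\beta)=k+O(k^\beta).$$
The same reasoning applies to the reversed list. In particular $n/T_{n,n+1}=1+O(n^{\beta-1})$, and so
$$y_{n,k}=k+O(k^\beta)\qquad\text{uniformly in }1\le k\le n+1.$$
For fixed $k$ we have $y_{n,k}\to T_k$, and therefore $x_{n,k}\to x_k$. The last display and $\inf_ny_{n,1}>0$ give $y_{n,k}\ge k/C$. Since $e^{-x_{n,k}}\ge y_{n,k}$, the first bound follows.

Now let $k$ be the number of points above $x$, so that $y_{n,k}<m_n(x)\le y_{n,k+1}$. If $k\ge1$, then $|k-m_n(x)|=O(k^\beta)$ and $k\le Cm_n(x)$. If $k=0$, then $|\Delta_n(x)|=m_n(x)\le\sup_ny_{n,1}<\infty$. In both cases $|\Delta_n(x)|=O(m_n(x)^\beta)$. □

For the rest of this section, fix a realization for which Lemma 2.1 holds.

### 2.2 Convergence at the edge

For $\operatorname{Re}\theta>0$ we have $e^{\theta y}=\theta\int_{-\infty}^ye^{\theta x}dx$. Sum this over the points $y=x_{n,k}^\pm$ and subtract the expectation. Since $\mathbb EH_n(t)=1$, the result is
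$$H_n(\pm\theta u)-1=\rho_n(\theta)S_n^\pm(\theta),\qquad S_n^\pm(\theta):=\theta\int_{\mathbb R}e^{\theta x}\Delta_n^\pm(x)\,dx, \tag{2.2}$$
where $\rho_n(\theta)=n^{-1}e^{(\theta-\theta^2/2)u^2}$. Uniformly for $0\le\theta\le1$,
$$\rho_n(\theta)=n^{-(1-\theta)^2+o(1)}.$$
The edge limit is now an instance of dominated convergence.

**Lemma 2.2.** *The limit (1.1) exists and equals $\theta\int e^{\theta x}\Delta(x)\,dx$. This function is analytic on the strip $1/2<\operatorname{Re}\theta<1$, and $S_n\to S$ locally uniformly there.*

*Proof.* By Lemma 2.1, $\Delta_n\to\Delta$ away from the points $x_k$. Both functions are $O(e^{-\beta x})$ for every $\beta\in(1/2,1)$. Fix $1/2<\theta_0<\theta_1<1$. Using $\beta<\theta_0$ for $x<0$ and $\beta>\theta_1$ for $x>0$, dominated convergence gives
$$\int(e^{\theta_0x}+e^{\theta_1x})\,|\Delta_n(x)-\Delta(x)|\,dx\to0.$$
So $S_n(\theta)\to\theta\int e^{\theta x}\Delta(x)\,dx$ locally uniformly, and the limit is analytic. Finally, integration by parts turns the integral in (1.1) into
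$$e^{-\theta L}\Delta(-L)+\theta\int_{-L}^\infty e^{\theta x}\Delta(x)\,dx.$$
Its first term tends to zero, as we see by taking $\beta<\theta$. □

### 2.3 Bounds above and below the edge

Beyond the largest observation, the counting error is negative. Increasing $\theta$ only gives that region more weight, so one comparison covers all large $\theta$, including $\theta\ge1$.

**Lemma 2.3.** *We have $S(\theta)\to-\infty$ as $\theta\uparrow1$. There is $c<1$ such that $S<0$ on $[c,1)$ and, for all large $n$, $S_n<0$ on $[c,\infty)$.*

*Proof.* By (2.1), some $M$ exceeds all the points $x_{n,k}$ and $x_k$. Thus $\Delta_n=-m_n$ on $[M,\infty)$. For $\theta\ge c\ge3/4$,
$$\frac{S_n(\theta)}{\theta e^{\theta M}}\le\int_{-\infty}^Me^{3(x-M)/4}|\Delta_n(x)|\,dx-\int_M^\infty e^{c(x-M)}m_n(x)\,dx.$$
By (2.1) with $\beta=2/3$, the first integral is at most a constant $B$. For $c<1$, the second tends to $e^{-M}/(1-c)$. Choose $c$ so that this exceeds $B$. The same splitting gives
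$$\frac{S(\theta)}{\theta e^{\theta M}}\le B-\frac{e^{-M}}{1-\theta},\qquad \tfrac34\le\theta<1,$$
which proves the assertions about $S$. □

For $|t|\le\beta u$, we apply (2.1) with that same exponent $\beta$. This yields the sharp power of $n$ on the entire interval and also accounts for the sample mean.

**Lemma 2.4.** *Fix $\beta\in(1/2,1)$. Then $\bar Z=O(n^{\beta-1})$; in particular, $\bar Z=o(n^{-1/3})$. For all large $n$,*
$$H_n(t)-1-t\bar Z\le Cu\,n^{-(1-\beta)^2}t^2 \tag{2.3}$$
*whenever $|t|\le\beta u$ or $H_n(t)\le1$.*

*Proof.* Put $d_n(z)=n^{-1}\#\{i:Z_i>z\}-\bar\Phi(z)$. Applying (2.1) to the upper tail for $z\ge0$ and to the lower tail for $z<0$ gives, almost everywhere,
$$|d_n(z)|\le Cn^{\beta-1}\bar\Phi(|z|)^\beta\le Cn^{\beta-1}e^{-\beta z^2/2}.$$
Let $g(t)=\int e^{tz-t^2/2}d_n(z)\,dz$. Integration by parts shows that $H_n(t)-1=tg(t)$ and $\bar Z=g(0)$. The bound on $\bar Z$ follows. Completing the square,
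$$|g'(t)|\le Cn^{\beta-1}\int|z-t|\,e^{tz-t^2/2-\beta z^2/2}\,dz\le Cn^{\beta-1}(1+|t|)\,e^{(1-\beta)t^2/(2\beta)}.$$
For $|t|\le\beta u$, the right side is at most
$$Cu\,n^{\beta-1+\beta(1-\beta)}=Cu\,n^{-(1-\beta)^2}.$$
The left side of (2.3) equals $t\{g(t)-g(0)\}$, so (2.3) holds on this range. If $|t|>\beta u\ge1$ and $H_n(t)\le1$, the left side is at most $|\bar Z|t^2\le Cn^{\beta-1}t^2$, which also suffices. □

## 3 The Phase Diagram

This section proves Theorem 1.1. We first show that the point $\Theta$ in (1.2) is the last zero of the two fields and has a continuous law. We then show that it decides the outcome of (1.6) for all large $n$.

### 3.1 The last zero

The next lemma is the only further probabilistic input to Theorem 1.1. It concerns the limiting fields alone.

**Lemma 3.1.** *Almost surely, $1/2<\Theta<1$ and both fields $S^\pm$ are strictly negative on $(\Theta,1)$. The law of $\Theta$ has no atoms.*

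*Proof.* In the variable $y=e^{-x}$, the field $S(\theta)$ is the compensated integral of $y^{-\theta}$ against the unit-rate Poisson process $(T_k)$. Fix a sequence $\theta_j\downarrow1/2$ and put
$$\Lambda=\limsup_j\sqrt{2\theta_j-1}\,S(\theta_j).$$
The contribution to $S(\theta_j)$ from any bounded range of $y$ stays bounded. Kolmogorov's zero–one law therefore makes $\Lambda$ almost surely a constant in $[-\infty,\infty]$.

The functions $g_j(y)=\sqrt{2\theta_j-1}\,y^{-\theta_j}\mathbf 1_{y>1}$ satisfy $\int g_j^2=1$ and $\sup g_j\to0$. Their compensated integrals have characteristic functions
$$\exp\int(e^{isg_j}-1-isg_j)\,dy\longrightarrow e^{-s^2/2}.$$
Thus $\sqrt{2\theta_j-1}\,S(\theta_j)\Rightarrow\mathcal N(0,1)$, and $\mathbb P\{\Lambda\ge1\}\ge\bar\Phi(1)>0$. It follows that $\Lambda\ge1$ almost surely. So the set in (1.2) is nonempty and $\Theta>1/2$. Lemma 2.3 gives $\Theta<1$.

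Fix $b\in(1/2,1)$ and let $M_b=\max_{[b,1)}S$, which is attained by Lemma 2.3. Condition on $T_2,T_3,\dots$. Then $T_1$ is uniform on $(0,T_2)$, while the function $S(\theta)-T_1^{-\theta}$ is fixed. Because the maximum is attained, $M_b$ is strictly decreasing in $T_1$. Hence $\mathbb P\{M_b=0\}=0$.

On the event $\Theta=b$, continuity forces $\max(M_b^+,M_b^-)=0$, so this event is null. Also, almost surely $M_b^\pm\ne0$ for all rational $b$. For rational $b>\Theta$ this means $M_b^\pm<0$, which proves strict negativity. □

### 3.2 The samplewise threshold

We can now compare the two sides of (1.6) one realization at a time.

**Proposition 3.2.** *Almost surely, the following hold for every positive sequence $(r_n)$.*

1. *If $\limsup r_n<R_*$, then $\widehat G_n$ has one atom for all large $n$.*
2. *If $\liminf r_n>R_*$, then $\widehat G_n$ has more than one atom for all large $n$.*

*Proof.* For the first assertion, choose $\beta\in(\Theta,1)$ with $\limsup r_n<(1-\beta)^2$. Both limiting fields are negative on $[\beta,1)$. By Lemmas 2.2 and 2.3, eventually $S_n^\pm<0$ on $[\beta,\infty)$. By (2.2), this says that $H_n(t)<1$ for $|t|\ge\beta u$. Hence (2.3) holds for every real $t$. Since $\kappa\ge n^{-r_n}/2$, for large $n$ we obtain
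$$H_n(t)\le1+t\bar Z+\kappa t^2\le e^{t\bar Z+\kappa t^2}\qquad(t\in\mathbb R).$$
This is (1.6).

For the second assertion, choose $\theta\in(1/2,1)$ and a sign such that $S^\pm(\theta)>0$ and $(1-\theta)^2<\liminf r_n$. At $t=\pm\theta u$,
$$H_n(t)-1=\{S^\pm(\theta)+o(1)\}\rho_n(\theta).$$
Both $t\bar Z$ and $\kappa t^2$ are $o(\rho_n(\theta))$, because $\bar Z=o(n^{-1/3})$ and eventually $\kappa\le n^{-r_n}$. So (1.6) fails at this $t$. □

*Proof of Theorem 1.1.* By Lemma 3.1, $R_*$ lies in $(0,1/4)$ and its law has no atoms. For $0<r<1/4$, the event defining $p(r)$ is $\{\Theta\le1-\sqrt r\}$. Hence $p(r)=\mathbb P\{R_*\ge r\}$ for every $r\in[0,\infty]$, and $p$ is continuous.

If $r_n\to r$, Proposition 3.2 shows that the indicator of a one-atom fit converges almost surely to $\mathbf 1\{R_*\ge r\}$. If $\liminf r_n\ge1/4$, it converges almost surely to zero. Taking expectations gives both limits.

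Finally, apply Proposition 3.2 to constant sequences $0<s<R_*<s'$. Since (1.6) is monotone in $\varepsilon_n$, eventually $n^{-s'}\le\varepsilon_{*,n}\le n^{-s}$. Thus $R_{*,n}\to R_*$ almost surely. □

## 4 The Support Size

This section proves Theorem 1.2. After describing the maximizer of $J$, we maximize the likelihood over mixtures that already consist of one central atom and a small amount of edge mass. Inequality (2.3) then shows that this restricted maximizer is the NPMLE.

### 4.1 The limiting optimizer

The derivative of $J$ at $\nu$ in the direction $\delta_\theta$ is
$$\Gamma_\nu(\theta)=S(\theta)-\sum_ke^{\theta x_k}\frac{F_\nu(x_k)}{1+F_\nu(x_k)}.$$
We have $e^{x_k}\sim1/k$ and $|h(y)|\le y^2/2$ for $y\ge0$. So the series in $J$ and $\Gamma_\nu$ converge uniformly over measures of bounded mass on a compact subinterval of $(1/2,1)$, and locally uniformly for $\theta$ in the strip. In particular, $J$ is weakly continuous on such sets of measures, and $\Gamma_\nu$ is analytic. For finitely supported $\nu$, the function $\Gamma_\nu(\theta)$ is jointly smooth in $\theta$, the masses and the locations, since differentiation only adds powers of $\log k$.

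We need one standard consequence of Rolle's theorem [KS66, Chapter I].

**(Z)** A sum $\sum_{l=1}^mp_l(x)e^{\alpha_lx}$, with distinct real $\alpha_l$ and real polynomials $p_l$ of degree at most two, not all zero, has fewer than $3m$ real zeros.

**Lemma 4.1.** *Fix $b\in(1/2,1)$. Almost surely, $J$ has a unique maximizer $\nu_b^*$ among finite positive measures compactly supported in $[b,1)$. Its support is finite. The function $\Gamma=\Gamma_{\nu_b^*}$ is nonpositive on $[b,1)$, and its zeros there are exactly the atoms of $\nu_b^*$. Every atom $\theta>b$ has $\Gamma''(\theta)<0$, and $\Gamma'(b)<0$ if $b$ is an atom.*

*Proof.* *Existence and uniqueness.* Take $c\in(b,1)$ as in Lemma 2.3. Since $h$ is decreasing, removing mass from $[c,1)$ strictly increases $J$. If $\nu$ is a measure on $[b,c]$ of mass $m$, then
$$\frac{J(\nu)}m\le\max_{[b,c]}S+\sum_{T_k>1}\frac{h(m/T_k)}m.$$
The summands are nonpositive and tend to $-1/T_k$ as $m\to\infty$. Since $\sum1/T_k=\infty$, the right side tends to $-\infty$. A maximizer $\nu$ therefore exists by weak compactness.

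Adding a point mass to $\nu$ and rescaling $\nu$ show that $\Gamma_\nu\le0$ on $[b,1)$, with equality on the support. The analytic function $\Gamma_\nu\le S$ is negative on $[c,1)$, so the support is finite. By strict concavity of $h$, any two maximizers have the same values $F_\nu(x_k)$ for all $k$. By (Z) they coincide.

*Nondegeneracy.* The remaining assertions can fail in three ways: there is a zero off the support, an atom $\theta>b$ has $\Gamma''(\theta)=0$, or $b$ is an atom with $\Gamma'(b)=0$. In each case, let $\pi\in\mathbb R^d$ list the masses, the atom locations other than $b$, and, in the first case, the extra zero if it differs from $b$. There are countably many patterns for this list and the failure. Fix one, so that $\pi$ ranges over an open set.

Each mass supplies an equation $\Gamma=0$, and each listed location supplies an equation $\Gamma'=0$. The failure supplies one more. We thus have $d+1$ equations $\Gamma_\nu^{(j)}(\theta)=0$, indexed by distinct pairs $(\theta,j)$ with $j\le2$.

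Put $q=3(d+1)^2$ and condition on $(x_k)_{k>q}$. The points $x_1>\dots>x_q$ then have a joint density. The equations take the form
$$B(\pi)+\sum_{k=1}^qf_\pi(x_k)=0\in\mathbb R^{d+1}, \tag{4.1}$$
where $B$ is smooth and fixed by the conditioning, and $f_\pi(x)$ has coordinates $x^je^{\theta x}/(1+F_\nu(x))$.

A nontrivial linear combination of these coordinates has the form $g/(1+F_\nu)$ with $g\not\equiv0$. It tends to zero at $-\infty$, so it is not constant. The numerator $g'(1+F_\nu)-gF_\nu'$ of its derivative is therefore nonzero, and it involves at most $(d+1)^2$ exponents. By (Z), it cannot vanish at all of $x_1,\dots,x_q$. Hence $f_\pi'(x_1),\dots,f_\pi'(x_q)$ span $\mathbb R^{d+1}$.

By the implicit function theorem, the solutions $(\pi,x_1,\dots,x_q)$ of (4.1) form a smooth manifold of dimension $q-1$. Its projection to $\mathbb R^q$ has Lebesgue measure zero. Each pattern thus has probability zero. □

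### 4.2 Construction and verification of the NPMLE

In our coupling, the atom count eventually equals its limit.

**Proposition 4.2.** *If $r_n\to r\in(0,1/4)$, then almost surely $|\operatorname{supp}\widehat G_n|=\mathsf K_r$ for all large $n$.*

*Proof.* Put $b=1-\sqrt r$. Fix a realization for which Lemmas 2.1 and 4.1 hold for both signs, and write $\nu^*=(\nu_b^{*,+},\nu_b^{*,-})$. Choose $1/2<a<b<c<1$, with $c$ as in Lemma 2.3 for both signs, and let $I=[a,c]$. Both measures in $\nu^*$ are supported in $[b,c)$. Choose $A$ larger than both of their masses.

*Step 1: a restricted family.* Let $|\tau|\le n^{-1/3}$, and let $\nu=(\nu_+,\nu_-)$ be a pair of positive measures on $I$, each of mass at most $A$. Writing $t=\pm\theta u$ inside the integrals, define
$$G_{\tau,\nu}=\frac1{1+W}\Big\{\delta_{\sigma\tau}+\sum_\pm\int_I\delta_{\sigma\tau+t/\sigma}\,\frac{e^{t\tau+\kappa t^2}}{n\rho_n(\theta)}\,\nu_\pm(d\theta)\Big\},$$
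where $W$ makes the total mass one. All estimates in this step are uniform in $(\tau,\nu)$. Since $\rho_n\ge n^{-1/4}$ on $I$ for large $n$, we have $W=O(n^{-3/4})$. By (1.5),
$$q_{G_{\tau,\nu}}(X_i)=\phi(X_i-\sigma\tau)\frac{1+v_i}{1+W},$$
where
$$v_i=v_i^++v_i^-,\qquad v_i^+=F_{\nu_+}(x_{n,i}^+),\qquad v_i^-=F_{\nu_-}(x_{n,n+1-i}^-).$$

By (2.1), $v_i^+\le Ci^{-a}$ and $v_i^-\le C(n+1-i)^{-a}$. The two edges decouple because
$$\sum_{i=1}^ni^{-\alpha}(n+1-i)^{-\alpha}=O(n^{1-2\alpha})\to0\qquad(\tfrac12<\alpha<1). \tag{4.2}$$
Indeed, $|h''|\le1$ gives $|h(v_i)-h(v_i^+)-h(v_i^-)|\le v_i^+v_i^-$. Together with $x_{n,k}\to x_k$ and the summable bound $Ck^{-2a}$, this yields
$$\sum_ih(v_i)=\sum_\pm\int h(F_{\nu_\pm})\,dN^\pm+o(1).$$
By (2.2), the linear terms are exactly
$$\sum_iv_i-nW=\sum_\pm\int(S_n^\pm-P_n^\pm)\,d\nu_\pm,\qquad P_n^\pm(\theta):=\frac{e^{\pm\theta u\tau+\kappa\theta^2u^2}-1}{\rho_n(\theta)}.$$
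Since $nW^2\to0$, Lemma 2.2 now gives
$$\ell_n(G_{\tau,\nu})-\ell_n(\delta_{\sigma\bar Z})=-\frac{n\sigma^2}2(\tau-\bar Z)^2+\sum_\pm\Big\{J^\pm(\nu_\pm)-\int P_n^\pm\,d\nu_\pm\Big\}+o(1). \tag{4.3}$$

We record two properties of the penalty $P_n$. Because $\tau=o(\kappa)$ and $\kappa u^2\to0$, its numerator divided by $\kappa u^2$ tends to $\theta^2$ in $C^2(I)$. Hence
$$P_n'/P_n=-(1-\theta)u^2+O(1),\qquad P_n''/P_n=(1-\theta)^2u^4+O(u^2).$$
For large $n$, uniformly on $I$, it follows that
$$P_n(\theta)=n^{(1-\theta)^2-r+o(1)}>0,\qquad P_n''\ge u|P_n'|. \tag{4.4}$$
In particular, $P_n\to\infty$ locally uniformly on $[a,b)$, and $P_n\to0$ locally uniformly on $(b,c]$.

*Step 2: the restricted maximizer converges.* By compactness, some $(\tau_n,\nu_n)$ maximizes $\ell_n(G_{\tau,\nu})$. Compare it with $\tau=\bar Z$ and with $\nu^*$ shifted to the right by a small fixed amount. The penalty of this competitor tends to zero. Letting the shift tend to zero shows that the maximum of (4.3) has lower limit at least $\sum_\pm J^\pm(\nu_b^{*,\pm})$.

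The functionals $J^\pm$ are bounded on our family. Therefore $n(\tau_n-\bar Z)^2$ and $\int P_n^\pm\,d\nu_{n,\pm}$ stay bounded. Every weak limit point of $\nu_n$ is then supported on $[b,c]$ and, as $P_n>0$, maximizes $J^++J^-$ there. By uniqueness, $\nu_n\to\nu^*$. Also $\tau_n=o(n^{-1/3})$. So for large $n$ the constraints on $\tau$ and on the masses hold strictly.

From now on, $\tau$, $W$, $v_i$ and $P_n$ refer to the maximizer $G=G_{\tau_n,\nu_n}$. By (1.5),
$$\Psi_G(\sigma\tau+t/\sigma)=e^{-t\tau-\kappa t^2}\widetilde H(t),\qquad \widetilde H(t):=\frac{1+W}n\sum_i\frac{e^{tZ_i-t^2/2}}{1+v_i}.$$
If $t=0$ or $|t|\in[au,cu]$, mixing a small mass at $\sigma\tau+t/\sigma$ into $G$ keeps it in the family. For these $t$, optimality gives
$$\widetilde H(t)\le e^{t\tau+\kappa t^2}. \tag{4.5}$$
Equality holds at the support points of $G$, because $\int\Psi_G\,dG=1$.

*Step 3: counting its atoms.* We treat the upper edge; the lower edge is symmetric. Let $\Gamma$ be the function of Lemma 4.1 for $N^+$, and put
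$$Q_n(\theta)=\frac{\widetilde H(\theta u)-1}{\rho_n(\theta)}=(1+W)\Big\{S_n^+(\theta)-\sum_ie^{\theta x_{n,i}^+}\frac{v_i}{1+v_i}\Big\}+\frac W{\rho_n(\theta)}.$$
On compact subsets of the strip, the last term tends to zero because $|\rho_n(\theta)|\ge\rho_n(\operatorname{Re}\theta)$. By (4.2), replacing $v_i$ with $v_i^+$ changes the sum by $o(1)$. The resulting summands converge and are bounded by $Ci^{-a-\operatorname{Re}\theta}$. Thus $Q_n\to\Gamma$ locally uniformly on the strip, and hence in $C^2(I)$.

By (4.5), the function $Q_n-P_n^+$ is nonpositive on $I$ and vanishes on $\operatorname{supp}\nu_{n,+}$. By (4.4), any limit point $\theta$ of its zeros satisfies $\theta\ge b$ and $\Gamma(\theta)\ge0$. Such a point is an atom of $\nu_b^{*,+}$.

Surround these atoms by disjoint closed intervals in $(a,c)$, on each of which either $\Gamma''<0$ throughout or $\Gamma'<0$ throughout. For large $n$, all zeros lie in these intervals. At any critical point of $Q_n-P_n^+$ in one of them, (4.4) gives
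$$(Q_n-P_n^+)''\le Q_n''-u|Q_n'|<0$$
once $n$ is large. Every critical point is thus a strict local maximum, so each interval contains at most one. Zeros are critical points, so each interval contains at most one support point of $\nu_{n,+}$. Weak convergence supplies at least one. Consequently $G$ has exactly $\mathsf K_r$ atoms, and the atoms of $\nu_{n,\pm}$ lie in the interior of $I$.

*Step 4: the restricted maximizer is the NPMLE.* By Step 3, moving only the central atom a short distance keeps $G$ in the family. Hence $\Psi_G'(\sigma\tau)=0$, in addition to $\Psi_G(\sigma\tau)=1$. These equations say that $\widetilde H(0)=1$ and $\widetilde H'(0)=\tau$. The first also gives
$$\frac1n\sum_i\frac{v_i}{1+v_i}=\frac W{1+W}.$$
Put $e_i(t)=e^{tZ_i-t^2/2}-1-tZ_i$, and note that $e_i(t)\ge-t^2/2$. Then
$$\widetilde H(t)-1-t\tau=\frac{1+W}n\sum_i\Big(1-\frac{v_i}{1+v_i}\Big)e_i(t)\le(1+W)\{H_n(t)-1-t\bar Z\}+\frac{Wt^2}2.$$
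For $|t|\ge cu$, Lemma 2.3 gives $H_n(t)<1$. So (2.3) with $\beta=a$ applies both when $|t|\le au$ and when $|t|\ge cu$. Since $(1-a)^2>r$ and $W=o(\kappa)$, the right side is at most $\kappa t^2$ on both ranges for large $n$. Thus (4.5) holds for every real $t$. By (1.4) and uniqueness, $G=\widehat G_n$. □

Continuity of the limiting law needs no further analysis of the optimizer, because convergence holds along every sequence $r_n\to r$.

*Proof of Theorem 1.2.* Convergence follows from Proposition 4.2 when $r>0$ and from Theorem 1.1 when $r=0$. Comparison with Theorem 1.1 gives $\mathbb P\{\mathsf K_r=1\}=p(r)$.

For laws on the integers, weak convergence is convergence in total variation. Let $s_j\in(0,1/4)$ tend to $r\in[0,1/4)$. Choose $n_1<n_2<\cdots$ so that the law of the count at sample size $n_j$ and exponent $s_j$ is within $1/j$ of the law of $\mathsf K_{s_j}$. Put $r_n=s_j$ for $n_j\le n<n_{j+1}$. Then $r_n\to r$, so these counts converge in law to $\mathsf K_r$. Hence $\mathsf K_{s_j}$ converges to $\mathsf K_r$ in total variation. □

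## References

[Aym19] Marco Aymone. Real zeros of random Dirichlet series. *Electron. Commun. Probab.*, 24, paper no. 54, 2019.

[BKL02] Anton Bovier, Irina Kurkova, and Matthias Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 30(2):605–651, 2002.

[CCHM86a] Miklós Csörgő, Sándor Csörgő, Lajos Horváth, and David M. Mason. Weighted empirical and quantile processes. *Ann. Probab.*, 14(1):31–85, 1986.

[CCHM86b] Miklós Csörgő, Sándor Csörgő, Lajos Horváth, and David M. Mason. Normal and stable convergence of integral functions of the empirical distribution function. *Ann. Probab.*, 14(1):86–118, 1986.

[HSW26] Yanjun Han, Yandi Shen, and Yihong Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[KK14] Zakhar Kabluchko and Anton Klimovsky. Complex random energy model: zeros and fluctuations. *Probab. Theory Related Fields*, 158:159–196, 2014.

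[KS66] Samuel Karlin and William J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[Lin83] Bruce G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Stat.*, 11(1):86–94, 1983.

[LR93] Bruce G. Lindsay and Kathryn Roeder. Uniqueness of estimation and identifiability in mixture models. *Canadian J. Stat.*, 21(2):139–147, 1993.

[PS25] Yury Polyanskiy and Mark Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

[PW20] Yury Polyanskiy and Yihong Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[VM26] Variance misspecification and the one-dimensional Gaussian mixture NPMLE. Draft produced with GPT-5.6 at the direction of Mark Sellke, 2026.
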